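\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\vt}{\vartheta}
\newcommand{\RQ}{R_{\mathrm{QL}}}

\begin{document}

\title{Sharp limits for improving quasi-likelihood estimators in models with
clustered multinomial data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In log-linear models for clustered multinomial data specified by two moments,
the quasi-likelihood estimator has the same asymptotic quadratic risk under
every distribution, as the number of clusters grows. We determine how far this
risk can be lowered for all distributions at once. With a common cluster size,
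no estimator brings it below a fraction $\kappa^{\ast}\approx0.869$ of its
value, or below $8/9$ if the size is even. Both constants are sharp. For each
cluster size and design effect, the lower bound is the value of an extremal
problem for random partitions, and an explicit estimator approaches it in
saturated tables, or sufficient margins, whose cell probabilities are all
small. The bound and the estimator extend to finitely many unequal cluster
sizes.
\end{abstract}

\section{Introduction}

Members of one household, litter or neighbourhood tend to fall in the same
category, so the counts collected in a cluster vary more than multinomial
counts do. One may postulate a distribution for this extra variation, as in
Mosimann (1962), Altham (1976), Brier (1980) or Morel and Nagaraj (1993), or
specify only two moments. The second course is taken by Alonso-Revenga,
Mart\'{\i}n and Pardo (2017), whose setting we adopt.

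There are $N$ clusters of $n\geq2$ units, and each unit falls in one of
$M\geq2$ cells. The count vectors $Y^{(1)},\dots,Y^{(N)}$ are independent
copies of a vector $Y$ of nonnegative integers with sum $n$. The cell
probabilities follow the log-linear model
\[
p(\theta)=\frac{\exp\{W\theta\}}{\mathbf{1}^{T}\exp\{W\theta\}},\qquad
\theta\in\mathbb{R}^{M_{0}},
\]
where $(\mathbf{1},W)$ has full column rank. The model is saturated when
$M_{0}=M-1$. Write $D_{p}$ for the diagonal matrix of $p$ and
$\Sigma_{p}=D_{p}-pp^{T}$. All that is assumed about $Y$ is
\begin{equation}
\E[Y]=np(\theta),\qquad\Var[Y]=\vt\,n\Sigma_{p(\theta)},\qquad
\vt=1+(n-1)\rho^{2},\label{mom}
\end{equation}
with an unknown intracluster correlation $\rho^{2}\in(0,1)$. The number
$\vt\in(1,n)$ is the design effect.

Alonso-Revenga et al.\ estimate $\theta$ by minimizing a $\phi$-divergence
between $p(\theta)$ and the pooled proportions. Their Theorem 2.2 says that all
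these estimators, the quasi-likelihood estimator among them, satisfy
\[
\sqrt{N}(\widehat{\theta}_{\phi}-\theta_{0})\overset{\mathcal{L}}
{\longrightarrow}\mathcal{N}\Big(0,\frac{\vt}{n}\mathcal{I}^{-1}\Big),\qquad
\mathcal{I}=W^{T}\Sigma_{p(\theta_{0})}W,
\]
as $N\rightarrow\infty$. Let $\xi(\theta)$ be a smooth vector of interest, with
Jacobian $\dot{\xi}\neq0$ at the true value $\theta_{0}$. The limit
distribution of $\xi(\widehat{\theta}_{\phi})$ then has quadratic risk
\begin{equation}
\RQ(\xi)=\frac{\vt}{n}\,v(\xi),\qquad
v(\xi)=\tr(\dot{\xi}\,\mathcal{I}^{-1}\dot{\xi}^{T}),\label{RQL}
\end{equation}
whatever $\phi$ and the distribution of $Y$ may be. In the language of Kish
(1965), a cluster is worth $n/\vt$ independent units. We ask how far
(\ref{RQL}) can be lowered without adding anything to (\ref{mom}).

Quasi-likelihood is optimal among linear estimating equations (McCullagh,
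1983), and is a true likelihood in an exponential family with the given
variance function (Wedderburn, 1974). Here such a family is available when
$\vt$ is an integer dividing $n$: multiply by $\vt$ a multinomial vector with
$n/\vt$ trials. For particular distributions, quadratic estimating equations or
the full likelihood do better; see Crowder (1987), Firth (1987), Godambe and
Thompson (1989) and Neerchal and Morel (1998). Chamberlain (1987) found the
efficiency bound under moment restrictions at a given distribution, and showed
that the estimator of Hansen (1982) attains it. These gains depend on features
of the distribution that (\ref{mom}) leaves free, and the results do not say
how much gain, if any, is guaranteed. The exception is $n=2$, where (\ref{mom})
determines the distribution. It is the inbreeding model of genetics, in which
the sample proportions are known to differ from the maximum likelihood
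estimator when $M\geq3$ (see Curie-Cohen, 1982). We know of no evaluation of
the guaranteed gain for $n\geq3$. The estimation of the overdispersion itself,
studied by Alonso-Revenga et al.\ and by Afroz, Parry and Fletcher (2020), is a
different problem and is not treated here.

The paper proceeds as follows. Section \ref{s2} defines a number
$\kappa_{n}(\vt)$ through random partitions of $n$, and shows that every
estimator has worst-case risk at least $\kappa_{n}(\vt)\RQ$, in every
log-linear model. Section \ref{s3} gives an explicit estimator of the
sufficient margins which approaches this bound as their probabilities become
small. It also shows that some gain is guaranteed for any sufficient margin
with at least three classes when $\vt>n/2$, and finds that gain exactly for
equiprobable saturated tables and even $n$. Section \ref{s4} evaluates
$\kappa_{n}(\vt)$ in several ranges and finds its least value,
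$\kappa^{\ast}\approx0.869$, which occurs at $n=3$. Section \ref{s5} covers
unequal cluster sizes, Section \ref{s6} applies the bounds to two published
designs, and Section \ref{s7} discusses their scope. The proofs are collected
in the Appendix.

\section{Lower bound for log-linear models with clustered sampling\label{s2}}

Fix $\theta_{0}$ and $\rho^{2}$. For $\delta\geq0$, let $\mathcal{Q}_{\delta}$
be the set of all distributions of $Y$ that satisfy (\ref{mom}) with parameters
within distance $\delta$ of $(\theta_{0},\rho^{2})$. Norms are Euclidean.

\begin{definition}
The worst-case risk of a sequence of estimators $\widehat{\xi}$ is
\[
\lim_{\delta\downarrow0}\ \limsup_{N\rightarrow\infty}\ \sup_{Q\in
\mathcal{Q}_{\delta}}N\,\E_{Q}\|\widehat{\xi}-\xi(\theta)\|^{2}.
\]
Its infimum over all sequences of estimators is the minimax risk $R(\xi)$.
\end{definition}

Since (\ref{RQL}) does not depend on the distribution, $1-R/\RQ$ is the
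proportion of the risk that can be removed for all distributions at once.

Let $\pi$ be the law of a random partition $(s_{1},\dots,s_{K})$ of $n$ into
positive integers, which we regard as the sizes of blocks of units giving
identical answers. Let $S$ be the size of the block of a unit chosen at random,
so that for every function $g$
\begin{equation}
\E[g(S)]=\frac{1}{n}\E\Big[\sum_{i}s_{i}g(s_{i})\Big].\label{sb}
\end{equation}
Call $\pi$ \emph{admissible} if $\E[S]=\vt$, and in that case put
\[
a_{\pi}=\E[(S-\vt)^{2}],\qquad b_{\pi}=\E[S(S-\vt)^{2}].
\]
If $S$ takes only two values $s$ and $s^{\prime}$, then
\begin{equation}
a_{\pi}=(\vt-s)(s^{\prime}-\vt),\qquad b_{\pi}=(s+s^{\prime}-\vt)a_{\pi}.
\label{two}
\end{equation}
An example is the law $\pi_{\mathrm{NI}}$ behind the $n$-inflated multinomial
distribution, which gives one block with probability $\rho^{2}$ and $n$
singletons otherwise.

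\begin{definition}
With $0/0=0$, let
\begin{equation}
\kappa_{n}(\vt)=1-\min_{\pi\text{ admissible}}\frac{a_{\pi}^{2}}{\vt\,b_{\pi}}.
\label{kappa}
\end{equation}
\end{definition}

The admissible laws form a polytope, on which $a_{\pi}$ and $b_{\pi}$ are
linear and $a_{\pi}\leq b_{\pi}$. Hence the ratio is continuous and the minimum
is attained. The function
\[
V(\beta,\pi)=\E\big[S\{1-\beta(S-\vt)\}^{2}\big]=\vt-2\beta a_{\pi}
+\beta^{2}b_{\pi}
\]
is convex in $\beta$, affine in $\pi$, and least at
$\beta=a_{\pi}/b_{\pi}\in[0,1]$. By the minimax theorem,
\begin{equation}
\vt\,\kappa_{n}(\vt)=\max_{\pi}\min_{0\leq\beta\leq1}V(\beta,\pi)
=\min_{0\leq\beta\leq1}\max_{\pi}V(\beta,\pi).\label{mm}
\end{equation}
A minimizer $\beta$ in the last expression will be called an \emph{optimal
coefficient}. Since $\E[1-\beta(S-\vt)]=1$, the Cauchy--Schwarz inequality gives
$V(\beta,\pi)\E[1/S]\geq1$. Thus, for every admissible $\pi$,
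\begin{equation}
\kappa_{n}(\vt)\geq\frac{1}{\E[S]\,\E[1/S]}>0.\label{CS}
\end{equation}

\begin{theorem}
\label{Tlow}For every log-linear model, every $\theta_{0}$ and every smooth
$\xi$,
\[
R(\xi)\geq\kappa_{n}(\vt)\,\RQ(\xi).
\]
The bound holds even if $\rho^{2}$ is known.
\end{theorem}

\begin{proof}
See Section \ref{Alow}.
\end{proof}

\section{An estimator that approaches the bound\label{s3}}

Group the cells into $L\geq2$ classes, and let $B$ be the $L\times M$ matrix
whose rows are the indicators of the classes. We call $q(\theta)=Bp(\theta)$ a
\emph{sufficient margin} if these indicators lie in the column space of
$(\mathbf{1},W)$. The whole vector $p(\theta)$ in the saturated model is an
example. So are the row and column probabilities in the independence model,
which together determine $\theta$. Write $q=q(\theta_{0})$. If
$B^{T}=\mathbf{1}u^{T}+W\Gamma$, then $\dot{q}=B\Sigma_{p(\theta_{0})}W
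=\Gamma^{T}\mathcal{I}$, and so
\[
v(q)=\tr(\Gamma^{T}\mathcal{I}\,\Gamma)=\tr(B\Sigma_{p(\theta_{0})}B^{T})
=1-\|q\|^{2}.
\]

Let $\widehat{q}_{r}$ and $\widehat{\sigma}_{r}^{2}$ be the mean and the
variance, with divisor $N$, of the $r$-th components of the vectors
$BY^{(\ell)}/n$. The empirical design effect of class $r$ and the pooled one
are
\[
\widehat{\vt}^{(r)}=\frac{n\widehat{\sigma}_{r}^{2}}{\widehat{q}_{r}
(1-\widehat{q}_{r})},\qquad\widehat{\vt}=\frac{n\sum_{r}\widehat{\sigma}_{r}
^{2}}{\sum_{r}\widehat{q}_{r}(1-\widehat{q}_{r})}.
\]
With $0/0=0$, both lie in $[0,n]$.

\begin{definition}
For $\beta\in[0,1]$, the corrected proportions are
\begin{equation}
\widetilde{q}_{r}(\beta)=\widehat{q}_{r}-\beta\,\widehat{q}_{r}
(1-\widehat{q}_{r})\big(\widehat{\vt}^{(r)}-\widehat{\vt}\,\big),\qquad
r=1,\dots,L.\label{est}
\end{equation}
\end{definition}

They sum to one. A class whose members arrived in unusually large groups is
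revised downwards. The correction uses the fact that (\ref{mom}) gives all
classes the same design effect, which the quasi-likelihood equations ignore.

\begin{theorem}
\label{Tup}Let $q$ be a sufficient margin with $\|q\|^{2}\leq1/2$, and let
$\beta$ be an optimal coefficient. The worst-case risk of
$\widetilde{q}(\beta)$ is at most $\{\kappa_{n}(\vt)+C\|q\|\}\RQ(q)$, where $C$
depends only on $\rho^{2}$. Consequently
\[
\frac{R(q)}{\RQ(q)}-\kappa_{n}(\vt)\longrightarrow0\qquad\text{as }
\max_{r}q_{r}\rightarrow0,
\]
uniformly in $n$ and in the log-linear model, for fixed $\rho^{2}$.
\end{theorem}

\begin{proof}
See Section \ref{Aup}.
\end{proof}

\begin{remark}
\label{pilot}It is not necessary to know $\rho^{2}$. Compute $\widehat{\vt}$,
truncated to $[1,n]$, from the first $\lfloor\sqrt{N}\rfloor$ clusters. Let
$\widehat{\beta}$ be the smallest optimal coefficient for that value, and apply
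(\ref{est}) to the other clusters. The function $\max_{\pi}V(\beta,\pi)$ is
jointly continuous in $(\beta,\vt)$, being the value at $\vt$ of the least
concave majorant of finitely many points with fixed abscissae
$n^{-1}\sum s_{i}^{2}$ and continuous ordinates. So, given a neighbourhood of
the set of optimal coefficients, $\widehat{\beta}$ lies in it with probability
tending to one, uniformly on $\mathcal{Q}_{\delta}$ for small $\delta$. Lemma
\ref{Ldelta} holds uniformly in $\beta\in[0,1]$, and conditioning on
$\widehat{\beta}$ gives the same risk bound.
\end{remark}

The improvement is not confined to large tables.

\begin{theorem}
\label{Tfix}Suppose that $n/2<\vt<n$.
\begin{enumerate}
\item[i)] For every sufficient margin with $L\geq3$ classes and every
$\theta_{0}$, $R(q)<\RQ(q)$.

\item[ii)] Let $n$ be even, the model saturated, $p(\theta_{0})=\mathbf{1}/M$
and $F=2\vt/n-1$. Then
\begin{equation}
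\frac{\RQ(p)}{R(p)}=1+\frac{(M-2)F^{2}(1-F)}{2\{1+(M-1)F\}},\label{unif}
\end{equation}
and the minimax risk is attained by (\ref{est}) with
\begin{equation}
n\beta=\frac{2MF}{MF(2-F)+2(1-F)^{2}}.\label{bunif}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{Afix}.
\end{proof}

At $\vt=3n/4$, formula (\ref{unif}) gives $R/\RQ=8(M+1)/(9M+6)$. This equals
$1$, $0.970$, $0.920$ and $0.900$ for $M=2$, $3$, $9$ and $25$.

\section{Values of $\kappa_{n}(\vt)$ and the largest possible gain\label{s4}}

The solution of (\ref{kappa}) depends on the arithmetic of the cluster size.

\begin{theorem}
\label{Tval}Let $1<\vt<n$.
\begin{enumerate}
\item[i)] $\kappa_{n}(\vt)=1$ if and only if $\vt$ is an integer dividing $n$.

\item[ii)] If $n$ is even and $\vt\geq n/2$, then
\[
\kappa_{n}(\vt)=\frac{n^{2}}{\vt(3n-2\vt)},
\]
and $\beta=2/(3n-2\vt)$ is an optimal coefficient.

\item[iii)] Let $d_{1}<d_{2}<n$ be divisors of $n$ with $d_{2}=d_{1}+1$ or
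$n/d_{1}=n/d_{2}+1$. If $d_{1}<\vt<d_{2}$, then
\[
\kappa_{n}(\vt)=1-\frac{4(\vt-d_{1})(d_{2}-\vt)(n-\vt)}
{\vt\,(n+d_{1}+d_{2}-2\vt)^{2}},
\]
and $\beta=2/(n+d_{1}+d_{2}-2\vt)$ is an optimal coefficient.

\item[iv)] If $n=3$ and $\vt\geq5/3$, then
\[
\kappa_{3}(\vt)=\frac{17\vt-27}{4\vt(6\vt-\vt^{2}-7)}.
\]

\item[v)] If some admissible law has all its block sizes in $[s,s^{\prime}]$,
then
\[
1-\kappa_{n}(\vt)\leq\frac{(s^{\prime}-s)^{2}}{\vt(n+1-\vt)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{Aval}.
\end{proof}

Let $\kappa^{\ast}$ be the least value in part iv),
\[
\kappa^{\ast}=\min_{5/3\leq\vt\leq3}\frac{17\vt-27}{4\vt(6\vt-\vt^{2}-7)}
\approx0.86897.
\]
It is reached at $\vt\approx2.191$, that is, at $\rho^{2}\approx0.595$. The next
theorem answers the question of the Introduction.

\begin{theorem}
\label{Tmain}With a common cluster size, the infimum of $R(\xi)/\RQ(\xi)$ over
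all $n$, $\rho^{2}$, log-linear models, $\theta_{0}$ and $\xi$ equals
$\kappa^{\ast}$. For each fixed even $n$, the infimum equals $8/9$.
\end{theorem}

\begin{proof}
See Section \ref{Amain}.
\end{proof}

\section{Extension to unequal cluster sizes\label{s5}}

Suppose that there are $G$ independent groups, with $G$ fixed. Group $g$ has
$N_{g}$ independent and identically distributed clusters of size $n_{g}\geq2$,
and $N_{g}/N\rightarrow\nu_{g}>0$, where $N=\sum_{g}N_{g}$. Each group
satisfies (\ref{mom}) with the same $\theta$ and $\rho^{2}$, and so with design
effect $\vt_{g}=1+(n_{g}-1)\rho^{2}$. The supremum in the worst-case risk now
runs over all such $G$-tuples of distributions. Put
\[
J_{g}=\frac{n_{g}}{\vt_{g}\,\kappa_{n_{g}}(\vt_{g})},\qquad
\bar{J}=\sum_{g=1}^{G}\nu_{g}J_{g}.
\]
Let $\widetilde{q}^{(g)}$ be the estimator (\ref{est}) for group $g$, with an
optimal coefficient for $(n_{g},\vt_{g})$.

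\begin{theorem}
\label{Tuneq}For every log-linear model, every $\theta_{0}$ and every smooth
$\xi$, $R(\xi)\geq v(\xi)/\bar{J}$. For a sufficient margin with
$\|q\|^{2}\leq1/2$, the estimator
\[
\widetilde{q}=\frac{\sum_{g}N_{g}J_{g}\,\widetilde{q}^{(g)}}{\sum_{g}N_{g}J_{g}}
\]
has worst-case risk at most $(1+2C\|q\|)\,v(q)/\bar{J}$, with $C$ as in Theorem
\ref{Tup}.
\end{theorem}

\begin{proof}
See Section \ref{Auneq}.
\end{proof}

The weights are continuous in $\rho^{2}$, so they can be estimated as in Remark
\ref{pilot}. Writing a mean squared error as $v(\xi)$ divided by an effective
sample size, we have three sizes to compare:
\begin{equation}
\frac{(\sum_{g}N_{g}n_{g})^{2}}{\sum_{g}N_{g}n_{g}\vt_{g}}\ \leq\
\sum_{g}\frac{N_{g}n_{g}}{\vt_{g}}\ \leq\ \sum_{g}N_{g}J_{g}.\label{three}
\end{equation}
The first belongs to the pooled estimators of Alonso-Revenga et al.\ (2017,
Section 4.2). The second results from the classical weighting of the counts by
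$1/\vt_{g}$, as in Liang and Zeger (1986). The third is the limit for all
estimators. It exceeds the second by a factor of at most
$1/\kappa^{\ast}\approx1.151$, and of at most $9/8$ if all sizes are even.

\section{Numerical examples\label{s6}}

We evaluate (\ref{three}) for the two designs analysed by Alonso-Revenga et
al., treating their estimates of $\rho^{2}$ as true values. The figures are
asymptotic: they refer to many replications of each design and are given per
replication.

\subsection{The housing satisfaction design (Brier, 1980)}

There are $18$ clusters of size $5$ and two of size $3$. The value
$\rho^{2}=0.1545$ gives design effects $1.618$ and $1.309$. For $n=5$, mix the
partitions $(1,1,1,1,1)$, $(2,2,1)$ and $(5)$ so that $S$ equals $1$, $2$, $5$
with probabilities proportional to $9/(\vt-1)$, $8/(2-\vt)$, $1/(5-\vt)$. This
law is admissible and gives $\kappa_{5}\geq0.913$. For $n=3$, mixing $(1,1,1)$
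and $(2,1)$ gives $\kappa_{3}\geq0.903$. The first two sizes in (\ref{three})
are $60.0$ and $60.2$, and the third is below $66.1$. Reweighting gains almost
nothing, and no estimator can guarantee a reduction in risk of $10\%$.

\subsection{The FBI design (Weir and Hill, 2002)}

At locus D3S1358 the sizes are $147$, $283$, $284$, $311$, $367$ and $367$, and
$\rho^{2}=0.0109$. There are admissible laws with block sizes in $\{2,3\}$ for
$n=147$, in $\{4,5,6\}$ for $n=367$, and in $\{4,5\}$ for the other sizes.
Theorem \ref{Tval} v) gives $\kappa_{n}>0.997$ in every case. The first two
sizes in (\ref{three}) are $400.9$ and $413.9$, and the third is below $415.2$.
Here the reweighted quasi-likelihood estimator has minimax efficiency above
$99.7\%$.

\section{Concluding remarks\label{s7}}

Under the two-moment model with a common cluster size, the risk shared by the
quasi minimum $\phi$-divergence estimators can in many cases be lowered for
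every distribution at once. The supremum of the guaranteed reduction is
$1-\kappa^{\ast}\approx13.1\%$, and it is approached by the correction
(\ref{est}) in clusters of three units.

These are worst-case statements, and they do not limit the gain at a particular
distribution. The distributions used for the lower bound satisfy (\ref{mom})
but need not be mixtures of multinomials. If such a mixture is assumed, the
upper bounds remain valid, while the lower bound is not claimed. For a fixed
table, the exact minimax risk has been found only in Theorem \ref{Tfix} ii) and
when $\vt$ divides $n$. In Theorem \ref{Tup} the number of clusters tends to
infinity before the probabilities tend to zero.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Afroz, F., Parry, M. and Fletcher, D. (2020). Estimating overdispersion
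in sparse multinomial data. \emph{Biometrics} 76, 834--842.
\item Alonso-Revenga, J. M., Mart\'{\i}n, N. and Pardo, L. (2017). New improved
estimators for overdispersion in models with clustered multinomial data and
unequal cluster sizes. \emph{Statistics and Computing} 27, 193--217. Numbering
follows arXiv:1504.00397.
\item Altham, P. M. E. (1976). Discrete variable analysis for individuals
grouped into families. \emph{Biometrika} 63, 263--269.
\item Bollob\'{a}s, B. (1976). On complete subgraphs of different orders.
\emph{Math. Proc. Cambridge Philos. Soc.} 79, 19--24.
\item Brier, S. S. (1980). Analysis of contingency tables under cluster
sampling. \emph{Biometrika} 67, 591--596.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with
conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\item Crowder, M. (1987). On linear and quadratic estimating functions.
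\emph{Biometrika} 74, 591--597.
\item Curie-Cohen, M. (1982). Estimates of inbreeding in a natural population:
a comparison of sampling properties. \emph{Genetics} 100, 339--358.
\item Firth, D. (1987). On the efficiency of quasi-likelihood estimation.
\emph{Biometrika} 74, 233--245.
\item Godambe, V. P. and Thompson, M. E. (1989). An extension of
quasi-likelihood estimation. \emph{J. Statist. Plann. Inference} 22, 137--152.
\item Gomory, R. E. and Johnson, E. L. (1972). Some continuous functions
related to corner polyhedra. \emph{Math. Programming} 3, 23--85.
\item H\'{a}jek, J. (1972). Local asymptotic minimax and admissibility in
estimation. \emph{Proc. Sixth Berkeley Symp.} 1, 175--194.
\item Hansen, L. P. (1982). Large sample properties of generalized method of
moments estimators. \emph{Econometrica} 50, 1029--1054.
\item Kingman, J. F. C. (1978). The representation of partition structures.
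\emph{J. London Math. Soc.} 18, 374--380.
\item Kish, L. (1965). \emph{Survey Sampling}. Wiley, New York.
\item Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using
generalized linear models. \emph{Biometrika} 73, 13--22.
\item McCullagh, P. (1983). Quasi-likelihood functions. \emph{Ann. Statist.}
11, 59--67.
\item Morel, J. G. and Nagaraj, N. K. (1993). A finite mixture distribution for
modelling multinomial extra variation. \emph{Biometrika} 80, 363--371.
\item Mosimann, J. E. (1962). On the compound multinomial distribution, the
multivariate $\beta$-distribution, and correlations among proportions.
\emph{Biometrika} 49, 65--82.
\item Neerchal, N. K. and Morel, J. G. (1998). Large cluster results for two
parametric multinomial extra variation models. \emph{J. Amer. Statist. Assoc.}
93, 1078--1087.
\item Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized
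linear models, and the Gauss--Newton method. \emph{Biometrika} 61, 439--447.
\item Weir, B. S. and Hill, W. G. (2002). Estimating F-statistics.
\emph{Annual Review of Genetics} 36, 721--750.
\end{list}

\appendix

\section{Appendix}

Throughout, $\tau=\vt/n$ and $e_{r}$ is the $r$-th unit vector. Given the mean
$np$, the variance condition in (\ref{mom}) is equivalent to
\begin{equation}
\E[YY^{T}]=n\vt D_{p}+n(n-\vt)pp^{T}.\label{raw}
\end{equation}

\subsection{Two asymptotic tools}

We use the following case of the local asymptotic minimax theorem of H\'{a}jek
(1972). Take $G$ independent random samples, of sizes $N_{g}$ with
$N_{g}/N\rightarrow\nu_{g}$. Suppose that each comes from a model on a finite
set whose probabilities are positive and smooth near $\theta_{0}$, with Fisher
information $\mathcal{I}_{g}$ at $\theta_{0}$. If
$\mathcal{I}_{\ast}=\sum_{g}\nu_{g}\mathcal{I}_{g}$ is nonsingular, then for
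all estimators and all small $\delta>0$
\begin{equation}
\liminf_{N\rightarrow\infty}\sup_{\|\theta-\theta_{0}\|\leq\delta}
N\,\E_{\theta}\|\widehat{\xi}-\xi(\theta)\|^{2}\geq
\tr(\dot{\xi}\,\mathcal{I}_{\ast}^{-1}\dot{\xi}^{T}).\label{LAM}
\end{equation}

For the upper bounds, let $m(Y)=(Y,YY^{T})$ and let $\bar{m}$ be its sample
mean. Its expectation $m$ depends only on the parameters in (\ref{mom}), and
equals some $m_{0}$ on $\mathcal{Q}_{0}$.

\begin{lemma}
\label{Ldelta}Let $\widehat{\xi}=\Phi(\bar{m})$ be uniformly bounded. Suppose
that $\Phi$ is smooth near $m_{0}$ and that $\Phi(m)=\xi(\theta)$ for all
parameters near the true ones. Then the worst-case risk of $\widehat{\xi}$ is
$\max_{Q\in\mathcal{Q}_{0}}\E_{Q}\|\psi\|^{2}$, where
$\psi=\dot{\Phi}(m_{0})\{m(Y)-m_{0}\}$ is its influence function.
\end{lemma}

\begin{proof}
By smoothness and boundedness,
\[
\widehat{\xi}-\xi(\theta)=\dot{\Phi}(m)(\bar{m}-m)+O(\|\bar{m}-m\|^{2}),
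\]
uniformly in $\bar{m}$ and in $m$ near $m_{0}$. As $Y$ is bounded,
$\E\|\bar{m}-m\|^{4}=O(N^{-2})$ uniformly in $Q$. So for small $\delta$,
$N\E_{Q}\|\widehat{\xi}-\xi(\theta)\|^{2}$ converges uniformly on
$\mathcal{Q}_{\delta}$ to $\E_{Q}\|\dot{\Phi}(m)\{m(Y)-m\}\|^{2}$. This is
continuous in $Q$, and the compact sets $\mathcal{Q}_{\delta}$ decrease to
$\mathcal{Q}_{0}$.
\end{proof}

\subsection{Two inequalities for probability vectors}

\begin{lemma}
\label{Lpair}Let $0\leq\varepsilon\leq1$ and $0\leq\mu\leq1/2$. There is an
affine function $A$ such that every finite probability vector $z$ satisfies
\[
\sum_{i}z_{i}^{2}(1-\varepsilon z_{i})^{2}-\mu(1-\varepsilon\|z\|^{2})^{2}
\leq A(\|z\|^{2}),
\]
with equality when the nonzero entries of $z$ are $(1)$ or
$(\frac12,\frac12)$.
\end{lemma}

\begin{proof}
Let $x=\|z\|^{2}$, and let $\sigma_{3},\sigma_{4}\geq0$ be the third and fourth
elementary symmetric functions of $z$. Newton's identities give
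\[
\sum z_{i}^{3}=\tfrac12(3x-1)+3\sigma_{3},\qquad
\sum z_{i}^{4}=\tfrac12(x^{2}+2x-1)+4\sigma_{3}-4\sigma_{4}.
\]
Hence, for an affine $A$, the left side of the inequality equals
\[
A(x)+\varepsilon^{2}(\tfrac12-\mu)(1-x)(\tfrac12-x)
-\varepsilon(6-4\varepsilon)\sigma_{3}-4\varepsilon^{2}\sigma_{4}.
\]
The last three terms vanish at the two stated vectors. By Cauchy--Schwarz,
$\sum z_{i}^{3}\geq x^{2}$, which reads $(1-x)(\frac12-x)\leq3\sigma_{3}$. So
their sum is at most $\varepsilon(\frac{11}{2}\varepsilon-6)\sigma_{3}\leq0$.
\end{proof}

Without the factor $1-z_{i}$, the next inequality is the relation of
Bollob\'{a}s (1976) between edges and triangles, applied to complete
multipartite graphs. The use of a periodic subadditive function in its proof is
borrowed from integer programming (Gomory and Johnson, 1972).

\begin{lemma}
\label{Lk}For every integer $k\geq2$ and every finite probability vector $z$,
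\[
\sum_{i}z_{i}(1-z_{i})\Big(z_{i}-\frac{1}{k+1}\Big)\Big(z_{i}-\frac{1}{k}\Big)
\geq0.
\]
\end{lemma}

\begin{proof}
Put $x_{i}=(k+1)z_{i}$, so that $\sum x_{i}=k+1$. We must show that
$\sum H(x_{i})\geq0$, where
\[
H(x)=x(k+1-x)(x-1)\{k(x-1)-1\}.
\]
On $[0,k+1]$, $H$ is negative only for $1<x<1+1/k$. There $k+1-x\leq k$ and
$(x-1)\{1-k(x-1)\}\leq1/(4k)$. Hence $H(x)\geq-x/4$ throughout.

If some $x_{j}\geq2$, then $H(x_{j})\geq2(k+1-x_{j})$, while the other terms
add up to at least $-(k+1-x_{j})/4$. So we may assume that all $x_{i}<2$.

At most $k$ entries exceed $1$. Write them as $1+t_{i}$ and let
$\Delta=\sum t_{i}$. The function
\[
h(t)=H(1+t)=-kt^{4}+(k^{2}-k+1)(t^{3}+t^{2})-kt
\]
is convex on $[0,1]$, because $h^{\prime\prime}$ is concave,
$h^{\prime\prime}(0)>0$ and $h^{\prime\prime}(1)=4(2k-1)(k-2)\geq0$. As
$h(0)=0$, we may add zeros to obtain exactly $k$ numbers $t_{i}$. Jensen's
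inequality then gives
\[
\sum h(t_{i})\geq k\,h(\Delta/k)=\Big(k-\frac{\Delta}{k}\Big)
\Big(1+\frac{\Delta}{k}\Big)\Delta(\Delta-1).
\]
If $\Delta\geq1$, this is nonnegative and the proof is complete. Otherwise it
is at least $-\eta(\Delta)$, where $\eta(y)=y(1-y)(k+y)$.

Write the remaining entries as $1-y_{i}$, with $0\leq y_{i}\leq1$. Then
$H(1-y_{i})=(1+ky_{i})\eta(y_{i})\geq\eta(y_{i})$, and $\sum y_{i}-\Delta$ is
an integer. The function $\eta$ is concave on $[0,1]$ and vanishes at both
ends, so its extension with period one is subadditive. Indeed, for
$y+y^{\prime}\leq1$ this follows from concavity and $\eta(0)=0$. For
$y+y^{\prime}>1$, apply the same fact to $\eta(1-\cdot)$ at the points $1-y$
and $1-y^{\prime}$. Therefore $\sum\eta(y_{i})\geq\eta(\Delta)$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{Tlow}\label{Alow}}

Let $\pi$ attain the minimum in (\ref{kappa}). Write $a=a_{\pi}$, $b=b_{\pi}$,
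$\beta=a/b$ and $\kappa=\kappa_{n}(\vt)$, so that $\vt\kappa=\vt-\beta a$.
Define
\[
w(s)=\frac{s\{1-\beta(s-\vt)\}}{\vt\kappa}.
\]
Since $\E[S(S-\vt)]=a=\beta b$, we have $\E[w(S)]=1$ and $\E[(S-\vt)w(S)]=0$.
Also $\E[w(S)^{2}/S]=V(\beta,\pi)/(\vt\kappa)^{2}=1/(\vt\kappa)$. With
$w_{i}=w(s_{i})$, formula (\ref{sb}) turns these into
\begin{equation}
\E\sum_{i}s_{i}w_{i}=n,\qquad\E\sum_{i}s_{i}^{2}w_{i}=n\vt,\qquad
\E\sum_{i}w_{i}^{2}=\frac{n}{\vt\kappa}.\label{w}
\end{equation}

Let $p_{0}=p(\theta_{0})$, $d=p(\theta)-p_{0}$ and $u(r)=d_{r}/p_{0r}$. Draw a
partition from $\pi$, and give its blocks the labels
$x_{1},\dots,x_{K}\in\{1,\dots,M\}$ with conditional probability
\begin{equation}
\Big\{1+\sum_{i}w_{i}u(x_{i})+\sum_{i<j}u(x_{i})u(x_{j})\Big\}
\prod_{i}p_{0x_{i}}.\label{sub}
\end{equation}
These numbers sum to one because $\sum_{r}p_{0r}u(r)=0$, and they are positive
for $\theta$ near $\theta_{0}$. Put $Y=\sum_{i}s_{i}e_{x_{i}}$. At $\theta_{0}$
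this is a random partition with independent labels, a construction familiar
from population genetics (compare Kingman, 1978).

Given the partition, $x_{i}$ has distribution $p_{0}+w_{i}d$. For $i\neq j$,
the matrix of joint probabilities of $(x_{i},x_{j})$ is
\[
p_{0}p_{0}^{T}+w_{i}dp_{0}^{T}+w_{j}p_{0}d^{T}+dd^{T}.
\]
Admissibility and (\ref{w}) give
\[
\E\sum_{i\neq j}s_{i}s_{j}=n^{2}-n\vt=\E\sum_{i}s_{i}(n-s_{i})w_{i}
=\E\sum_{i\neq j}s_{i}s_{j}w_{i}.
\]
It follows that $\E[Y]=n(p_{0}+d)$ and
\[
\E[YY^{T}]=n\vt D_{p_{0}+d}+n(n-\vt)(p_{0}+d)(p_{0}+d)^{T}.
\]
By (\ref{raw}), $Y$ satisfies (\ref{mom}) exactly, with the same $\rho^{2}$,
for all $\theta$ near $\theta_{0}$.

If the partition and the labels are observed, the score at $\theta_{0}$ is
$\sum_{i}w_{i}W^{T}(e_{x_{i}}-p_{0})$, since the last sum in (\ref{sub}) is of
second order. By (\ref{w}), the Fisher information is
$n\mathcal{I}/(\vt\kappa)$. Every estimator based on the counts is a function
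of these fuller data, so (\ref{LAM}) gives $R(\xi)\geq\kappa\vt v(\xi)/n$.
\qed

\subsection{Proof of Theorem \ref{Tup}\label{Aup}}

Let $Z=BY/n$ and $\gamma=n\beta$. Under $\mathcal{Q}_{0}$, $Z$ is a probability
vector with mean $q$ and covariance $\tau\Sigma_{q}$. Put
$\widehat{U}_{r}=\widehat{\sigma}_{r}^{2}-\tau\widehat{q}_{r}
(1-\widehat{q}_{r})$ and $\omega_{r}=q_{r}(1-q_{r})/(1-\|q\|^{2})$, and let
$\widehat{\omega}_{r}$ be the same function of $\widehat{q}$. For $\widehat{q}$
near $q$,
\[
\widetilde{q}_{r}(\beta)=\widehat{q}_{r}-\gamma\Big(\widehat{U}_{r}
-\widehat{\omega}_{r}\sum_{j}\widehat{U}_{j}\Big).
\]
Lemma \ref{Ldelta} applies to (\ref{est}). Each $\widehat{U}_{r}$ vanishes at
$m_{0}$, so the influence function is
\begin{equation}
\psi_{r}=Z_{r}-q_{r}-\gamma\Big(U_{r}-\omega_{r}\sum_{j}U_{j}\Big),\quad
U_{r}=Z_{r}(Z_{r}-\tau)-(1-\tau)q_{r}(2Z_{r}-q_{r}).\label{psi}
\end{equation}

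Let $f_{r}=Z_{r}\{1-\gamma(Z_{r}-\tau)\}$. We have $|2Z_{r}-q_{r}|\leq2$,
$\omega_{r}\leq2q_{r}$ and
\[
\Big|\sum_{j}U_{j}\Big|=\big|(1-\tau)\|Z-q\|^{2}-\tau(1-\|Z\|^{2})\big|\leq2.
\]
Hence $\|\psi-f\|\leq(1+6\gamma)\|q\|$. Because $\beta$ is optimal,
$V(\beta,\pi_{\mathrm{NI}})\leq\vt$. By (\ref{two}), this forces
$\beta\leq2/(n+1-\vt)$, and so $\gamma\leq2/(1-\rho^{2})$.

Now fix $Q\in\mathcal{Q}_{0}$. The nonzero entries of $BY$ form a random
partition of $n$, for which
\[
\E[S]=\vt+(n-\vt)\|q\|^{2},\qquad
n\,\E\|f\|^{2}=\E\big[S\{1-\beta(S-\vt)\}^{2}\big].
\]
Use this partition with probability $\alpha$ and the partition into singletons
otherwise, where
\[
\frac{1}{\alpha}=1+\frac{n-\vt}{\vt-1}\|q\|^{2}\leq1+\frac{\|q\|^{2}}{\rho^{2}}.
\]
The resulting law $\pi$ is admissible. By (\ref{mm}),
$\alpha n\E\|f\|^{2}\leq V(\beta,\pi)\leq\vt\kappa_{n}(\vt)$. Therefore
\[
(\E\|\psi\|^{2})^{1/2}\leq\Big\{\tau\kappa_{n}(\vt)
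\Big(1+\frac{\|q\|^{2}}{\rho^{2}}\Big)\Big\}^{1/2}
+\frac{13\|q\|}{1-\rho^{2}}.
\]
Square this and divide by $\RQ(q)=\tau(1-\|q\|^{2})$. Since $\tau\geq\rho^{2}$,
$\kappa_{n}\leq1$ and $\|q\|^{2}\leq1/2$, the result is at most
$\kappa_{n}(\vt)+C\|q\|$, with $C$ depending only on $\rho^{2}$. The limit
follows from Theorem \ref{Tlow} and $\|q\|^{2}\leq\max_{r}q_{r}$. \qed

\subsection{Proof of Theorem \ref{Tfix}\label{Afix}}

\emph{Part i).} The matrix $\Sigma_{q}$ has rank $L-1\geq2$, so
$\tr(\Sigma_{q})I_{L}-\Sigma_{q}$ is positive definite. Define
\[
u=q_{2}q_{3}\{\tr(\Sigma_{q})I_{L}-\Sigma_{q}\}^{-1}e_{1},\qquad
A(x)=x_{2}x_{3}e_{1}+\|x\|^{2}u-(u^{T}x)x.
\]
Then $x^{T}A(x)=x_{1}x_{2}x_{3}$. Write the $r$-th component of $A(x)$ as
$x^{T}A_{r}x$, with $A_{r}$ symmetric. The choice of $u$ gives
$\tr(A_{r}\Sigma_{q})=0$ for all $r$.

Let $\widehat{\Sigma}$ be the empirical covariance matrix of the vectors
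$BY^{(\ell)}/n$. For $t>0$, consider the estimator with components
\[
\widehat{q}_{r}-t\,\tr\{A_{r}(\widehat{\Sigma}-n^{-1}\widehat{\vt}\,
\Sigma_{\widehat{q}})\}.
\]
Its constants depend on $\theta_{0}$, as the definition of $R$ allows. Lemma
\ref{Ldelta} applies. With $X=Z-q$, the influence function is
$\psi=X-t\{A(X)-\tau\Lambda(X)\}$, where $\Lambda$ is the linear map
\[
\Lambda(x)_{r}=\tr\{A_{r}(D_{x}-xq^{T}-qx^{T})\}.
\]
Expanding $Z_{1}Z_{2}Z_{3}$ gives
\begin{equation}
\E[X^{T}A(X)]=\E[X_{1}X_{2}X_{3}]=\E[Z_{1}Z_{2}Z_{3}]+(3\tau-1)q_{1}q_{2}q_{3}.
\label{third}
\end{equation}

Let $X^{\circ}=e_{x}-q$, with $x$ drawn from $q$. Then
$X^{\circ}X^{\circ T}=\Sigma_{q}+D_{X^{\circ}}-X^{\circ}q^{T}-qX^{\circ T}$, so
$\Lambda(X^{\circ})=A(X^{\circ})$. Formula (\ref{third}) holds for $X^{\circ}$,
with $\tau=1$ and with the first term on the right equal to zero. Since
$\Var[X]=\tau\Var[X^{\circ}]$,
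\[
\E[X^{T}\Lambda(X)]=\tau\,\E[X^{\circ T}A(X^{\circ})]=2\tau q_{1}q_{2}q_{3}.
\]
As $Z_{1}Z_{2}Z_{3}\geq0$ and $3\tau-1-2\tau^{2}=(2\tau-1)(1-\tau)$, we obtain
\[
\E\|\psi\|^{2}\leq\RQ(q)-2t(2\tau-1)(1-\tau)q_{1}q_{2}q_{3}+O(t^{2}),
\]
uniformly on $\mathcal{Q}_{0}$. A small $t$ proves the claim.

\medskip
\emph{Part ii).} Let $\mu=1/M$. Consider the family
\begin{equation}
Y=\frac{n}{2}(e_{x}+e_{x^{\prime}}),\qquad
\Pr(x=r,x^{\prime}=j)=Fp_{r}1_{\{r=j\}}+(1-F)p_{r}p_{j}.\label{pair}
\end{equation}
It satisfies (\ref{raw}), because $\tau=(1+F)/2$. At $p=\mu\mathbf{1}$, the
score in a direction $d$ with $\mathbf{1}^{T}d=0$ is $M(d_{x}+d_{x^{\prime}})$
if $x\neq x^{\prime}$, and $M\chi d_{x}$ if $x=x^{\prime}$, where
\[
\chi=\frac{F+2(1-F)\mu}{F+(1-F)\mu}.
\]
Its variance is $MJ\|d\|^{2}$, with
\[
J=(1-F)(2-4\mu)+\{F+(1-F)\mu\}\chi^{2}=\frac{MF(2-F)+2(1-F)^{2}}{1+(M-1)F}.
\]
By (\ref{LAM}), $R(p)\geq(1-\mu)/J$.

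For the reverse inequality, let $\Pi=I_{M}-\mu\mathbf{1}\mathbf{1}^{T}$ and
$\zeta=\tau+2(1-\tau)\mu$. With $\gamma=n\beta$ given by (\ref{bunif}), formula
(\ref{psi}) becomes
\[
\psi=(1+\gamma\zeta)\,\Pi\big(Z_{r}(1-\varepsilon Z_{r})\big)_{r=1}^{M},\qquad
\varepsilon=\frac{\gamma}{1+\gamma\zeta}=\frac{2F}{3F+2(1-F)\mu}<1.
\]
Thus $\|\psi\|^{2}$ is a positive multiple of the left side in Lemma
\ref{Lpair} at $z=Z$. Since $\E\|Z\|^{2}$ is constant on $\mathcal{Q}_{0}$,
that lemma shows that (\ref{pair}) maximizes $\E\|\psi\|^{2}$ over
$\mathcal{Q}_{0}$.

It remains to compute this maximum. We have
$2(1-\varepsilon)/(1-\varepsilon/2)=\chi$, so under (\ref{pair}) the score in
direction $d$ equals $\lambda d^{T}\psi$, for a constant $\lambda$.
Differentiating the identity $\Phi(m)=p$ of Lemma \ref{Ldelta} along
(\ref{pair}) gives $\lambda\E[\psi\psi^{T}]d=d$. Hence
$\lambda\E[\psi\psi^{T}]=\Pi$, and the variance of the score is
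$\lambda\|d\|^{2}$. So $\lambda=MJ$ and $\E\|\psi\|^{2}=(1-\mu)/J$. Finally,
$\RQ(p)/R(p)=\tau J$, which simplifies to (\ref{unif}). \qed

\subsection{Proof of Theorem \ref{Tval}\label{Aval}}

\emph{Part i).} The minimum in (\ref{kappa}) is zero exactly when some
admissible law has $a_{\pi}=0$, that is, has all its blocks of size $\vt$.

\medskip
For the next three parts we exhibit a saddle point of (\ref{mm}). For $\beta>0$
and $c=\vt+1/\beta$,
\[
V(\beta,\pi)=\beta^{2}\,\E[S(c-S)^{2}].
\]
Suppose that an admissible $\pi$ has $b_{\pi}/a_{\pi}=c-\vt$ and maximizes
$\E[S(c-S)^{2}]$ among admissible laws. Then $\beta$ is optimal and
$\vt\kappa_{n}(\vt)=V(\beta,\pi)=\vt-a_{\pi}^{2}/b_{\pi}$. Below,
$z_{i}=s_{i}/n$.

\medskip
\emph{Part ii).} Let $\pi$ be the admissible mixture of $(n)$ and $(n/2,n/2)$,
and let $c=3n/2$. By (\ref{two}), $b_{\pi}/a_{\pi}=c-\vt$. For any admissible
law, $\E\|z\|^{2}=\tau$, and $\E[S(c-S)^{2}]$ is a fixed positive multiple of
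$\E\sum z_{i}^{2}(1-\frac23z_{i})^{2}$. By Lemma \ref{Lpair} with $\mu=0$,
$\pi$ is a maximizer. Hence
\[
\kappa_{n}(\vt)=1-\frac{(\vt-n/2)(n-\vt)}{\vt(3n/2-\vt)}
=\frac{n^{2}}{\vt(3n-2\vt)}.
\]

\emph{Part iii).} Let $c=(n+d_{1}+d_{2})/2$ and
$P(s)=(n-s)(s-d_{1})(s-d_{2})$. The polynomial $s(c-s)^{2}+P(s)$ is affine, so
for every admissible law
\[
\E[S(c-S)^{2}]=\vt(c-\vt)^{2}+P(\vt)-\E[P(S)].
\]
Moreover $\E[P(S)]\geq0$. When $d_{2}=d_{1}+1$, this holds because $P\geq0$ on
$\{1,\dots,n\}$. In the other case it follows from (\ref{sb}) and Lemma
\ref{Lk} with $k=n/d_{2}$. So every admissible law with
$S\in\{d_{1},d_{2},n\}$ is a maximizer.

Consider the three partitions of $n$ into equal blocks, of sizes $d_{1}$,
$d_{2}$ and $n$. Let $\pi_{1}$ be the admissible mixture of the first and the
second, and $\pi_{2}$ that of the first and the third. As $d_{2}\leq n/2$, we
have $d_{1}+d_{2}<c<d_{1}+n$. By (\ref{two}), the linear function
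$b_{\pi}-(c-\vt)a_{\pi}$ is negative at $\pi_{1}$ and positive at $\pi_{2}$. It
therefore vanishes at a mixture of the two, which is a saddle point. This gives
$\vt\kappa_{n}(\vt)=\vt+P(\vt)/(c-\vt)^{2}$, the stated formula.

\medskip
\emph{Part iv).} Let $\pi$ give probability $(3\vt-5)/4$ to $(3)$ and the rest
to $(2,1)$. It is admissible, with
\[
a_{\pi}=\tfrac12(3-\vt)(2\vt-3),\qquad b_{\pi}=(3-\vt)(6\vt-\vt^{2}-7),
\]
and so
\[
c=\vt+\frac{b_{\pi}}{a_{\pi}}=3+\frac{3\vt-5}{2\vt-3}\geq3.
\]
Any other admissible law is obtained by removing a mass $3x>0$ from $(2,1)$ and
giving $2x$ to $(1,1,1)$ and $x$ to $(3)$. This changes $\E[S(c-S)^{2}]$ by
\[
x\{(c-1)^{2}-4(c-2)^{2}+3(c-3)^{2}\}=4x(3-c)\leq0.
\]
Hence $\kappa_{3}(\vt)=1-a_{\pi}^{2}/(\vt b_{\pi})$, which is the stated
expression.

\medskip
\emph{Part v).} Let $a$ be the variance of $S$ under the given law, so that
$4a\leq(s^{\prime}-s)^{2}$. We may assume $a>0$. The variance
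$a_{\mathrm{NI}}$ under $\pi_{\mathrm{NI}}$ is the largest possible for a
variable in $[1,n]$ with mean $\vt$. Mix the given law with
$\pi_{\mathrm{NI}}$, giving the latter the weight $a/a_{\mathrm{NI}}$. The
mixture $\pi$ has $a_{\pi}\leq2a$ and, by (\ref{two}),
$b_{\pi}\geq(n+1-\vt)a$. Now apply (\ref{kappa}). \qed

\subsection{Proof of Theorem \ref{Tmain}\label{Amain}}

By Theorem \ref{Tlow}, and Theorem \ref{Tup} applied to equiprobable saturated
tables with $M\rightarrow\infty$, the infimum for given $n$ and $\vt$ is
$\kappa_{n}(\vt)$. Theorem \ref{Tval} shows that $\kappa_{3}$ takes the value
$\kappa^{\ast}$, and that $\kappa_{n}(3n/4)=8/9$ for even $n$. It remains to
bound $\kappa_{n}$ from below. Note that $\kappa^{\ast}\leq\kappa_{3}(2)=7/8$.

Let $\lambda_{k}$ be the partition of $n$ into $k$ blocks whose sizes differ by
at most one, and let $m_{k}=n^{-1}\sum s_{i}^{2}$ for it. As $m_{1}=n$ and
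$m_{n}=1$, there is a $k<n$ with $m_{k+1}\leq\vt\leq m_{k}$. Some mixture of
$\lambda_{k}$ and $\lambda_{k+1}$ is then admissible. Its block sizes lie
between $s=\lfloor n/(k+1)\rfloor$ and $\lceil n/k\rceil$.

Suppose first that $n\leq2ks$. Then $s\leq S\leq2s$, so $S+2s^{2}/S\leq3s$.
Taking expectations and using the inequality of the arithmetic and geometric
means gives $\E[S]\E[1/S]\leq9/8$, a case of Kantorovich's inequality. By
(\ref{CS}), $\kappa_{n}(\vt)\geq8/9$.

Since $n\leq(k+1)s+k$, the condition $n\leq2ks$ holds whenever $k\geq2$ and
$s\geq2$. If $s=1$, it fails only for $n=2k+1$. If $k=1$, it fails only for odd
$n$. This settles all even $n$.

In the remaining cases, let $t$ be the weight of $\lambda_{k}$ and let
$\Delta=m_{k}-m_{k+1}$. By (\ref{sb}), $\E[1/S]=\E[K]/n$, and hence
\begin{equation}
\E[S]\E[1/S]=\frac{(m_{k+1}+t\Delta)(k+1-t)}{n}\leq
\frac{\{m_{k+1}+(k+1)\Delta\}^{2}}{4n\Delta}.\label{exc}
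\end{equation}

If $n=2k+1\geq5$, then $m_{k+1}=(4k+1)/n$ and $\Delta=4/n$. The bound
(\ref{exc}) equals $\{1+1/(4n)\}^{2}$, which is less than $9/8$.

If $k=1$ and $n\geq5$ is odd, then $m_{2}=(n^{2}+1)/(2n)$ and
$\Delta=(n^{2}-1)/(2n)$. The bound (\ref{exc}) equals
\[
\frac98+\frac{3n^{2}+1}{8n^{2}(n^{2}-1)}\leq\frac{1369}{1200}<\frac87.
\]
In both cases (\ref{CS}) gives $\kappa_{n}(\vt)>7/8\geq\kappa^{\ast}$.

The only case left is $n=3$ and $k=1$. Then $\vt\geq m_{2}=5/3$, and Theorem
\ref{Tval} iv) gives $\kappa_{3}(\vt)\geq\kappa^{\ast}$. \qed

\subsection{Proof of Theorem \ref{Tuneq}\label{Auneq}}

Use the family (\ref{sub}) in each group. All groups then satisfy (\ref{mom})
with the same $\theta$ and $\rho^{2}$, and the fuller data of a cluster in
group $g$ have information $J_{g}\mathcal{I}$. The lower bound is (\ref{LAM})
with $\mathcal{I}_{\ast}=\bar{J}\mathcal{I}$.

For the upper bound, apply the expansion in the proof of Lemma \ref{Ldelta} to
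each group, and let $\psi_{g}$ be the influence function of
$\widetilde{q}^{(g)}$. The linear terms are independent and centred, so the
worst-case risk of $\widetilde{q}$ is
\[
\sum_{g=1}^{G}\Big(\frac{\nu_{g}J_{g}}{\bar{J}}\Big)^{2}\frac{1}{\nu_{g}}
\max\E\|\psi_{g}\|^{2},
\]
each maximum being taken over the set $\mathcal{Q}_{0}$ for size $n_{g}$. By
Theorem \ref{Tup} and $\kappa_{n_{g}}\geq\kappa^{\ast}>1/2$, that maximum is at
most $(1+2C\|q\|)v(q)/J_{g}$. Summing over $g$ gives the claim. \qed

\end{document}
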